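# Why Subsampled Influences Are Easy to Estimate: A Short Proof via a Dummy Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Zhang showed that the subsampled influences of all $n$ training examples can be estimated from the same $t$ training runs, each with mean squared error $O(1/t)$ at a fixed subsampling rate. Their proof analyzes two averages with random denominators, using a case split and a Chernoff bound for each.

We prove their result by conditioning on one event. Following an idea from Shapley value estimation, we add a dummy index before subsampling, and we score each model by $\pm1$. The probability that a subsample separates a given example from the dummy then gives both the normalization of the estimator and its second moment. The argument yields the error exactly, and the resulting bound has half the original leading term and no exponential term.

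## 1 Introduction

The most direct way to measure what a model learns from an example is to train it with and without that example. Doing so for every example in a large dataset is too expensive. To test the long tail theory of memorization [Fel20], Feldman and Zhang [FZ20] therefore averaged this effect over random training subsets of size $m$, which allows all examples to share the same trained models.

Their paper is mainly experimental and contains one theorem [FZ20, Lemma 2.1]. For any dataset of size $n$, any learning algorithm and any $m\in[n]$, it provides estimates of all $n$ subsampled influences from $t$ training runs, each with mean squared error at most

$$
\frac1{pt}+\frac1{(1-p)t}+\frac{e^{-pt/16}}2,
\qquad p=\min\left(\frac mn,\,1-\frac mn\right). \tag{1}
$$

We give a proof of a few lines that covers the same parameters and gives a smaller bound.

### 1.1 Overview

Subsampled influence compares training sets of size $m$ that contain example $i$ with training sets of size $m-1$ that omit it. The original proof estimates these two accuracies separately. The number of runs available for each is random and may be zero, and much of the proof is spent controlling these counts.

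We obtain both kinds of training set from one distribution. Choose $m$ indices uniformly from $\{0,1,\ldots,n\}$, where the dummy index $0$ carries no data. If exactly one of $0$ and $i$ is chosen, the run is a randomized trial of example $i$: the other $m-1$ indices are uniform, and a fair coin decides whether $i$ or the dummy joins them. This is the comparison that defines subsampled influence. Such a run casts a vote of $\pm1$ for example $i$, and every other run abstains. The square of the vote is an indicator, so the variance needs no separate argument.

### 1.2 Related Work

Subsampled influence is a *probabilistic value* in the sense of cooperative game theory, with all weight on one coalition size. The ingredients of our estimator come from work on such values. Our contribution is the direct proof of (1) obtained by combining them.

The closest estimator is due to Wang and Jia [WJ23a], who add a dummy player to the group testing method of Jia et al. [Jia+19]. Both the dummy and the difference of membership indicators that we use appear there. Their target is the Shapley value. They establish unbiasedness through a formula for differences of values, an invariance theorem for adding the dummy, and a cancellation of binomial weights. Li and Yu [LY24] use a null player for general probabilistic values, through a least-squares characterization. Our estimator is a fixed-size, centered version of the one in [WJ23a], and one conditional expectation replaces these intermediate results.

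The shortest other route to (1) that we know is inverse probability weighting [HT52]. Witter, Liu and Musco [WLM25] apply it to all probabilistic values, extending the sample reuse of [WJ23b] and subtracting a surrogate from the utility to reduce variance. Li, Yu and Low [LYL26] and Liu et al. [LLZT26] develop this approach further. Our centering corresponds to a constant surrogate.

The guarantees in [WLM25, LYL26] are stated for deterministic utilities and for error summed over players, but their calculation can be adapted to give (1). One mixes subsets of sizes $m$ and $m-1$ equally and centers the score. Two ratios of binomial coefficients then reduce to the weights $2n/m$ and $2n/(n-m+1)$, and one evaluates the first and second moments on each size. The variance is the same as ours. Our proof needs no mixture, no size-dependent weights and no sum for the second moment. This saving is smaller than the saving over the proof in [FZ20].

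## 2 Estimation Procedure

**Subsampled influence:** Let $S=((x_1,y_1),\ldots,(x_n,y_n))$ be a dataset, $\mathcal A$ a possibly randomized learning algorithm, and $z=(x,y)$ a labeled point. For $I\subseteq[n]=\{1,\ldots,n\}$, write $S_I=(x_j,y_j)_{j\in I}$ and

$$
f(I):=\Pr_{h\leftarrow\mathcal A(S_I)}[h(x)=y].
$$

Let $P(J,m)$ be the uniform distribution on $m$-element subsets of $J$. The quantity to be estimated is

$$
\theta_i:=\mathtt{infl}_m(\mathcal A,S,i,z)
=\mathbb E_{I\sim P([n]\setminus\{i\},\,m-1)}\big[f(I\cup\{i\})-f(I)\big].
$$

Taking $z=(x_i,y_i)$ gives the subsampled memorization value of example $i$.

**The estimator:** The only constant we need is

$$
q:=\frac{2m(n+1-m)}{n(n+1)},
$$

which is positive for all $m\in[n]$.

**Lemma 2.1.** *For all $S$, $\mathcal A$, $z$, $m\in[n]$ and integers $t\ge1$, Algorithm 1 makes $t$ calls to $\mathcal A$ and returns estimates that satisfy, for each $i\in[n]$, $\mathbb E[\mu_i]=\theta_i$ and*

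$$
\mathbb E\big[(\mu_i-\theta_i)^2\big]
=\frac1t\left(\frac1q-\theta_i^2\right)
\le\frac12\left(\frac1{pt}+\frac1{(1-p)t}\right). \tag{2}
$$

*Here $p$ is as in (1), and expectations are over both the subsets and the randomness of $\mathcal A$.*

The proof is in Sec. A. The right side of (2) is at most (1), so the lemma implies [FZ20, Lemma 2.1] in full.

> **Algorithm 1: Influence estimation with a dummy index**
>
> **Require:** dataset $S$, point $z=(x,y)$, learning algorithm $\mathcal A$, subset size $m$, number of runs $t$.
>
> 1. For $k=1,\ldots,t$, independently:
>    - Draw $T_k\sim P(\{0,1,\ldots,n\},m)$.
>    - Train $h_k\leftarrow\mathcal A(S_{T_k\setminus\{0\}})$.
>    - Set $s_k:=1$ if $h_k(x)=y$, and $s_k:=-1$ otherwise.
> 2. For each $i\in[n]$, return
> $$\mu_i:=\frac1{qt}\sum_{k=1}^t\big(\mathbf 1[i\in T_k]-\mathbf 1[0\in T_k]\big)\,s_k.$$

Training depends on neither $i$ nor $z$, so the same $t$ models give all memorization values and all train-test influences.

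For $m=n$ we have $p=0$, and the bounds in terms of $p$ are read as $+\infty$. The equality in (2) remains informative: it gives error at most $(n+1)/(2t)$ for the ordinary leave-one-out influences.

**Why the score is centered:** Replacing $s_k$ by $2\cdot\mathbf 1[h_k(x)=y]$ would leave the estimates unbiased. However, a learner that is always correct would then give mean squared error $4/(qt)$. For $m=n/2$ and large $n$ and $t$, this is about twice what (1) allows.

## 3 Discussion

The guarantee of Feldman and Zhang follows from one fact: a uniform subsample separates any given index from the dummy with probability at least $2p(1-p)$. With their ImageNet parameters, $m=0.7n$ and $t=2000$, the bound on the root mean squared error falls from about $0.049$ to about $0.035$.

This improvement concerns the worst case. The conditional averages of [FZ20] can be more accurate when predictions at $z$ vary little, so they remain useful in practice. In Sec. B we show that the estimator in their proof also satisfies (1) without the exponential term. The proof of Lemma 2.1 does not use that section.

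## References

[CS72] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association* 67, 1972.

[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

[FZ20] V. Feldman and C. Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. *NeurIPS*, 2020. arXiv:2008.03703.

[HT52] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 1952.

[Jia+19] R. Jia, D. Dao, B. Wang, F. A. Hubis, N. Hynes, N. M. Gürel, B. Li, C. Zhang, D. Song and C. J. Spanos. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

[Kol+24] P. Kolpaczki, M. Muschalik, F. Fumagalli, B. Hammer and E. Hüllermeier. SVARM-IQ: Efficient approximation of any-order Shapley interactions through stratification. arXiv:2401.13371, 2024.

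[LLZT26] Z. Liu, K. Lee, Y. Zhang and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

[LY24] W. Li and Y. Yu. Faster approximation of probabilistic and distributional values via least squares. *ICLR*, 2024.

[LYL26] W. Li, Y. Yu and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[WJ23a] J. T. Wang and R. Jia. A note on "Towards efficient data valuation based on the Shapley value". arXiv:2302.11431, 2023.

[WJ23b] J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023. arXiv:2205.15466.

[WLM25] R. T. Witter, Y. Liu and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025. arXiv:2506.11849.

## A Proof of Lemma 2.1

*Proof.* Fix $i$ and consider one run, with subset $T$ and score $s$. Put $W:=(\mathbf 1[i\in T]-\mathbf 1[0\in T])\,s$, and let $D$ be the event that $T$ contains exactly one of $0$ and $i$. Then

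$$
W^2=\mathbf 1[D],
\qquad
\Pr[D]=2\cdot\frac m{n+1}\cdot\frac{n+1-m}{n}=q.
$$

Given $D$, the set $T$ is equally likely to be any of the sets $I\cup\{i\}$ and $I\cup\{0\}$, where $I$ ranges over the $(m-1)$-element subsets of $[n]\setminus\{i\}$. The corresponding training sets are $S_{I\cup\{i\}}$ and $S_I$, so

$$
\mathbb E[W\mid D]
=\mathbb E_I\left[\frac{2f(I\cup\{i\})-1}2-\frac{2f(I)-1}2\right]
=\theta_i.
$$

Thus $W/q$ has mean $\theta_i$ and second moment $1/q$. Since $\mu_i$ averages $t$ independent copies of $W/q$, it has mean $\theta_i$ and variance $(1/q-\theta_i^2)/t$. The inequality in (2) follows from $q=2\frac mn\left(1-\frac m{n+1}\right)\ge2p(1-p)$. $\square$

**Remark A.1.** Like the proof in [FZ20], Algorithm 1 trains on sets of sizes $m$ and $m-1$. The implementation in [FZ20] uses size $m$ alone, as a practical approximation. No such procedure can satisfy (1) for every learner and all $t$ when $m<n$. An always-correct learner has $\theta_i=0$, while a learner that is correct exactly when given at least $m$ examples has $\theta_i=1$. The two can behave identically on sets of size $m$.

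## B The Original Estimator

The estimator in the proof of [FZ20] uses two independent groups of runs, with subsets drawn from $P([n],m)$ and $P([n],m-1)$. To allow odd $t$, we give the groups $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ runs.

For a given $i$, retain the $N_1$ runs of the first group that contain $i$ and the $N_2$ runs of the second group that omit it. Let $\nu_j$ be the fraction of retained models in group $j$ that are correct at $z$, with $\nu_j:=1/2$ if $N_j=0$. The estimate is $\nu_1-\nu_2$.

We replace the Chernoff bound by an inverse moment of the binomial distribution [CS72], as is done for stratified Shapley estimators in [Kol+24].

**Lemma B.1.** *For all $m\in[n]$, $t\ge1$ and $i\in[n]$,*

$$
\mathbb E\big[(\nu_1-\nu_2-\theta_i)^2\big]
\le\frac n{mt}+\frac n{(n-m+1)t}
\le\frac1{pt}+\frac1{(1-p)t}.
$$

*Proof.* For $I\sim P([n]\setminus\{i\},m-1)$, put $\alpha_1:=\mathbb E f(I\cup\{i\})$ and $\alpha_2:=\mathbb E f(I)$. With $e_j:=\nu_j-\alpha_j$, the error is $e_1-e_2$.

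Condition on $N_1$ and $N_2$. The retained outcomes are independent Bernoulli variables, with mean $\alpha_j$ in group $j$. If $N_j\ge1$, then $e_j$ has mean zero and second moment at most $1/(4N_j)$. If $N_j=0$, then $e_j^2\le1/4$. When at least one count is positive, the cross term vanishes by independence, and therefore

$$
\mathbb E\big[(e_1-e_2)^2\mid N_1,N_2\big]
\le\frac1{2(N_1+1)}+\frac1{2(N_2+1)}. \tag{3}
$$

When both counts are zero, (3) reads $\theta_i^2\le1$ and still holds.

For $N\sim\mathrm{Bin}(\ell,a)$ with $a>0$,

$$
\mathbb E\left[\frac1{N+1}\right]
=\int_0^1\mathbb E[v^N]\,dv
=\int_0^1(1-a+av)^\ell\,dv
\le\frac1{(\ell+1)a}.
$$

Both counts are binomial with $\ell+1\ge t/2$, and their success probabilities are $m/n$ and $(n-m+1)/n$. Taking expectations in (3) gives the first inequality of the lemma. The second follows from $(n-m+1)/n\ge1-m/n$. $\square$

**Remark B.2.** The last step of the proof in [FZ20] bounds $\mathbb E[(e_1-e_2)^2]$ by $\mathbb E[e_1^2]+\mathbb E[e_2^2]$. This omits a small cross term, because the default value $1/2$ biases both averages. For $\alpha_1=1$ and $\alpha_2=0$, that term equals $\frac12\Pr[N_1=0]\Pr[N_2=0]$, which is positive when $1<m<n$. Inequality (3) accounts for it, so the published bound holds for the original estimator as well.
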